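# Proximity Catch Digraph Tests under Unknown Inhomogeneity: Sharp Validity Thresholds and Two Exceptional Expansion Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tests of segregation and association based on proportional-edge and central similarity *proximity catch digraphs* (PCDs) when the two classes are independent samples, of sizes $n$ and $m$, from unknown densities. Throughout, the densities are positive and $C^4$ on a compact convex planar window, $m\to\infty$, and $n/m\to\infty$. If the classes share a non-uniform density, the usual relative density test reports association with probability tending to one. Standardizing conditionally on the Delaunay cell counts gives a standard normal limit for every pair of densities, provided that $n=o(m^2)$.

For a shared non-uniform density $f$ that is constant near the boundary, we find the exact range of validity. The leading bias is an explicit function of the expansion parameter times the Dirichlet energy of $\log f$. It vanishes for exactly one member of each family: $\tau=1$ for central similarity PCDs and $r=25/11$ for proportional-edge PCDs. For these two PCDs the standard normal limit holds if and only if $n=o(m^3)$. For all others it holds if and only if $n=o(m^2)$. Within these ranges the tests detect local segregation and association at the usual rate.

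## 1 Introduction

Catch digraphs turn the relative positions of two classes of points into a graph. Priebe et al. (2001) introduced class cover catch digraphs and analysed them on the line. In the plane, the Delaunay triangulation of the less abundant class leads to two tractable families. These are the proportional-edge PCDs, with expansion parameter $r\ge1$ (Ceyhan et al., 2006), and the central similarity PCDs, with parameter $\tau$ (Ceyhan and Priebe, 2003; Ceyhan et al., 2007). Ceyhan (2010) extended the second family to $\tau>1$ and compared the two by size, power and Pitman efficiency.

The null hypothesis in that comparison is uniformity of the abundant class. The same is true when the number of triangles grows (Ceyhan, 2009) and in the one-dimensional analysis of Ceyhan (2011). However, two species that do not interact may still respond to an uneven habitat. In the swamp tree example of Ceyhan (2010, Section 9), the normal approximation finds significant segregation, while a test that permutes the labels does not. The two calibrations refer to different null hypotheses. This suggests a question that appears not to have been asked: *how much does an unknown inhomogeneity disturb these tests, and can the expansion parameter be chosen to cancel the disturbance?*

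Inhomogeneity is usually handled by estimating the intensities (Baddeley et al., 2000) or by permuting labels (Cuzick and Edwards, 1990; Dixon, 1994). Gu et al. (2024) use permutations to calibrate a Delaunay-based two-sample test. Permutation is exact when the classes share a density, but it has no such justification otherwise.

The closest analytic precedents concern nearest neighbor statistics. For the Kozachenko–Leonenko entropy estimator in dimension $d\ge3$, Delattre and Fournier (2017, Remark 5) obtain a bias coefficient proportional to $\int f^{-1-2/d}|\nabla f|^2$. Our energy is the planar analogue. They, and Berrett et al. (2019), remove such terms by combining several estimators. Bhattacharya (2020) studies second order terms in graph-based two-sample tests, and Abramson (1982) cancels a leading kernel bias by a special choice of exponent.

In this article, we show that a PCD test needs no intensity estimate once it is conditioned on the cell counts, as long as $n=o(m^2)$. The symmetry of the proximity maps removes the effect of the density gradient within each triangle. Two second order terms remain. When the classes share a density that is constant near the boundary, integration by parts merges them into one. Its coefficient has a single zero in each family, and at that zero the range of validity grows by a factor of exactly $m$.

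Section 2 defines the PCDs and the statistic. Section 3 treats one triangle, and Section 4 gives the null distribution and the sharp thresholds. Section 5 covers local alternatives, and Section 6 contains a discussion. The explicit integrations are in the Appendix.

## 2 Proximity Maps and the Associated Test Statistic

### 2.1 The Proximity Map Families

Barycentric coordinates identify every triangle with $T_e=\{x\in[0,\infty)^3:x_1+x_2+x_3=1\}$. For $r\in[1,\infty)$ and $\tau\in(0,\infty)$, the two families are given, up to null sets, by
$$N_{PE}(x,r)=\{y\in T_e:1-y_i\le r(1-x_i)\},\quad\text{where }x_i=\max_jx_j,$$
$$N_{CS}(x,\tau)=\{y\in T_e:y_i\ge x_i-\tau\min_jx_j\text{ for }i=1,2,3\}.$$

Let $U,U',U''$ be independent and uniform on $T_e$. For a map $N$, put $h(x,y)=\mathbf I\{y\in N(x)\}+\mathbf I\{x\in N(y)\}$ and
$$\mu=P(U'\in N(U)),\qquad \omega=\mathbf{Var}\,h(U,U'),\qquad \nu=\mathbf{Cov}[h(U,U'),h(U,U'')].$$
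We call $N$ *admissible* if $\nu>0$ and the relation $y\in N(x)$ is measurable and invariant, up to null sets, under permutations of the coordinates. All the maps above are admissible (Ceyhan, 2010, Theorems 3.3 and 3.4). An admissible map induces a map $N_T$ on each triangle $T$.

### 2.2 Conditioning on the Cell Counts

The following assumptions hold throughout. The window $W\subset\mathbb R^2$ is compact and convex with non-empty interior, and $f,g$ are fixed positive $C^4$ probability densities on $W$. Except in Section 5,
$$X_1,\dots,X_n\overset{iid}\sim f,\qquad Y_1,\dots,Y_m\overset{iid}\sim g,$$
and the two samples are independent. The case $f=g$ is *random labelling*. Limits are taken as $m\to\infty$, with $n=n(m)$ and $n/m\to\infty$.

Sums over $T$ run over the Delaunay triangles of $\mathcal Y=\{Y_1,\dots,Y_m\}$. The PCD has an arc $(X_i,X_j)$, $i\ne j$, when both points lie in one triangle $T$ and $X_j\in N_T(X_i)$. Let $\mathcal A$ be the arc set and $n_T$ the number of $X$ points in $T$. With $(n)_k$ denoting the falling factorial, define
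$$S=|\mathcal A|-\mu\sum_T(n_T)_2,\qquad V=\nu\sum_T(n_T)_3+\frac\omega2\sum_T(n_T)_2,\qquad Z=\frac S{\sqrt V},$$
with $Z=0$ if $V=0$. If $f$ is uniform, then given $\mathcal Y$ and the counts, $S$ has mean $0$ and variance $V$. Large values of $Z$ indicate segregation, and small values indicate association.

The usual statistic uses areas in place of counts. Let $n'=\sum n_T$, and let $w_T$ be the area of $T$ divided by that of the convex hull of $\mathcal Y$. Then
$$\widetilde R=\sqrt{\frac{n'}{\widetilde\nu}}\left(\frac{|\mathcal A|}{(n')_2}-\mu\sum w_T^2\right),\qquad \widetilde\nu=\nu\sum w_T^3+4\mu^2\Big(\sum w_T^3-\big(\sum w_T^2\big)^2\Big).$$

## 3 The One Triangle Case

For a triangle $T\subset W$, write $|T|$ for its area, $\ell_T$ for its diameter and $x_T$ for its centroid. Let $\Sigma_T$ be the covariance matrix of the uniform distribution on $T$. Put
$$p_T=\int_Tf,\qquad b(T)=\int_T\int_T\big(\mathbf I\{y\in N_T(x)\}-\mu\big)f(x)f(y)\,dx\,dy .$$
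Let $u$ and $u'$ be $U$ and $U'$ minus $(\frac13,\frac13,\frac13)$, and let $\chi=\mathbf I\{U'\in N(U)\}-\mu$. Define
$$A=3\,\mathbf E\big[\chi(|u|^2+|u'|^2)\big],\qquad B=6\,\mathbf E[\chi\,u\cdot u'],\qquad K=A+B.$$

**Lemma 3.1.** *Let $N$ be admissible and $M=Af\,\mathrm{Hess}f+B\,\nabla f\nabla f^\top$. Uniformly over triangles $T\subset W$,*
$$b(T)=|T|^2\big\{\operatorname{tr}(M(x_T)\Sigma_T)+O(\ell_T^3)\big\}.$$
*In particular, $|b(T)|\le C|T|^2\ell_T^2$. Moreover, $b(T)=0$ if $f$ is constant on $T$.*

**Proof:** We have $b(T)=|T|^2\,\mathbf E[\chi f(x_T+\Lambda u)f(x_T+\Lambda u')]$, where $\Lambda$ is a linear map of norm $O(\ell_T)$ on the plane $\{u_1+u_2+u_3=0\}$. Expand the product to second order.

The constant term vanishes because $\mathbf E\chi=0$, which also gives the last claim. The vectors $\mathbf E[\chi u]$ and $\mathbf E[\chi u']$ are permutation invariant, so they vanish too.

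The operators $\mathbf E[\chi uu^\top]$, $\mathbf E[\chi u'u'^\top]$, $\mathbf E[\chi uu'^\top]$ and $\mathbf E[uu^\top]$ commute with the three reflections of the plane. They therefore preserve three distinct lines and are scalar. Since $\mathbf E|u|^2=1/6$, we have $\Sigma_T=\Lambda\Lambda^\top/12$. Taking traces to identify the other scalars gives the formula. $\blacksquare$

**Theorem 3.2.** *For central similarity PCDs,*
$$K_{CS}(\tau)=\begin{cases}-\dfrac{\tau^2(1-\tau^2)}{30}&\text{for }\tau\in(0,1],\\[3mm]-\dfrac{3\tau(\tau-1)^2(9\tau^2+13\tau+5)}{5(\tau+2)^3(2\tau+1)^3}&\text{for }\tau\in[1,\infty).\end{cases}$$
*For proportional-edge PCDs,*
$$K_{PE}(r)=\begin{cases}\dfrac{r^2(3905r^2-15828r+16326)}{38880}&\text{for }r\in[1,3/2],\\[3mm]\dfrac{(r-1)(25-11r)}{10r^4}-\dfrac{(2-r)^4(5r^4+4r^3+6r^2+112r-160)}{160r^4}&\text{for }r\in[3/2,2],\\[3mm]\dfrac{(r-1)(25-11r)}{10r^4}&\text{for }r\in[2,\infty).\end{cases}$$
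*The function $K_{CS}$ vanishes at $\tau=1$ and is negative elsewhere. The function $K_{PE}$ has the sign of $25/11-r$. At both zeros, $B>0$.*

The proof is given in Appendices 1 and 2.

## 4 The Multiple Triangle Case

### 4.1 The Asymptotic Null Distribution

Define
$$I(f)=\int_W|\nabla\log f|^2,\qquad J(f,g)=\int_W\frac{Af\Delta f+B|\nabla f|^2}{g^2},\qquad\kappa=\frac{77\sqrt5}{144\pi^2}.$$
Since $\Delta f/f=\Delta\log f+|\nabla\log f|^2$, the divergence theorem gives
$$J(f,f)=K\,I(f)\quad\text{when $f$ is constant near }\partial W.\tag{1}$$

**Theorem 4.1.** *Let $N$ be admissible, and assume the setting of Section 2.2.*

*(i) If $n=o(m^2)$, then $Z\overset{\mathcal L}\to\mathcal N(0,1)$.*

*(ii) Suppose that $f$ is constant near $\partial W$ and $\sqrt n/m\to\lambda$. If $\lambda<\infty$, then*
$$Z\overset{\mathcal L}\longrightarrow\mathcal N\left(\frac{\lambda\kappa J(f,g)}{\sqrt{\nu\int_Wf^3g^{-2}}},\,1\right).$$
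*For $f=g$, the mean is $\lambda\kappa KI(f)/\sqrt\nu$. If $\lambda=\infty$ and $J(f,g)\ne0$, then $Z\to\operatorname{sign}(J(f,g))\cdot\infty$ in probability.*

*(iii) Suppose that $f=g$ is non-uniform and constant near $\partial W$.*

- *If $K\ne0$, then $Z\overset{\mathcal L}\to\mathcal N(0,1)$ if and only if $n=o(m^2)$.*
- *If $K=0$ and $B\neq0$, then $Z\overset{\mathcal L}\to\mathcal N(0,1)$ if and only if $n=o(m^3)$.*

*When the relevant condition fails, the two-sided test of nominal level $\alpha\in(0,1)$ has $\limsup P(\text{reject})>\alpha$.*

Combining this with Theorem 3.2 gives the comparison of the two families.

**Corollary 4.2.** *Let $f=g$ be non-uniform and constant near $\partial W$. Then the exact range of validity is as follows.*

| PCD | $Z\overset{\mathcal L}\to\mathcal N(0,1)$ if and only if | Limit of $Z$ when $n/m^2\to\infty$ |
|---|---|---|
| central similarity, $\tau\ne1$ | $n=o(m^2)$ | $-\infty$ (false association) |
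| central similarity, $\tau=1$ | $n=o(m^3)$ | $\mathcal N(0,1)$ while $n=o(m^3)$ |
| proportional-edge, $r<25/11$ | $n=o(m^2)$ | $+\infty$ (false segregation) |
| proportional-edge, $r=25/11$ | $n=o(m^3)$ | $\mathcal N(0,1)$ while $n=o(m^3)$ |
| proportional-edge, $r>25/11$ | $n=o(m^2)$ | $-\infty$ (false association) |

No choice of parameter rescues the usual statistic.

**Proposition 4.3.** *If $N$ is admissible and $f=g$ is non-uniform, then $\widetilde R\to-\infty$ in probability.*

### 4.2 Sums over Delaunay Triangles

Let $z_T$ and $R_T$ be the circumcenter and circumradius of $T$. An open disc is *empty* if it contains no point of $\mathcal Y$. We shall use the following fact: if $x$ lies in the closure of a disc, then shrinking the disc towards $x$ gives a smaller disc, of any prescribed radius, that still has $x$ in its closure.

For $\theta\in[0,2\pi)^3$, let $T_\theta$ be the triangle with vertices $e_{\theta_i}=(\cos\theta_i,\sin\theta_i)$. Let $G(z,R)$ be the $g$-probability of the disc with center $z$ and radius $R$. Given a closed set $Q\subset W$, a number $0<\delta\le\operatorname{dist}(Q,\partial W)$ and a measurable function $\varphi$ of triangles, put
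$$L_\varphi=\sum_T\varphi(T)\,\mathbf I\{z_T\in Q,\ R_T\le\delta\}.$$

**Lemma 4.4.** *Suppose that $|\varphi(T)|\le C_0|T|R_T^{2j-2}$ for some $j\ge1$.*

*(a) The probability that $W$ contains an empty disc of radius $t$ is at most $Ct^{-2}e^{-cmt^2}$.*

*(b) $\mathbf{Var}\,L_\varphi\le Cm^{1-2j}$.*

*The constants in (a) and (b) depend only on $W$, $C_0$, $j$ and a lower bound for $g$. Furthermore,*
$$\mathbf EL_\varphi=\frac{(m)_3}3\int_Q\int_0^\delta\int\varphi(z+RT_\theta)\,|T_\theta|R^3\prod_{i=1}^3g(z+Re_{\theta_i})\,(1-G(z,R))^{m-3}\,d\theta\,dR\,dz,\tag{2}$$
*and on the domain of integration*
$$(1-G(z,R))^{m-3}=e^{-m\pi g(z)R^2}+O\big((R^2+mR^4)e^{-cmR^2}\big).\tag{3}$$

**Proof:** A disc of radius $t$ contains a square of the grid of mesh $t/2$. A given square inside $W$ is empty with probability at most $e^{-cmt^2}$. A union bound gives (a).

Let $\rho$ be the supremum of the radii of the discs that lie in $W$, avoid $Y_2,\dots,Y_m$, and have $Y_1$ in their closure. Only a bounded number of grid squares lie within distance $2t$ of $Y_1$. Hence $P(\rho>t)\le Ce^{-cmt^2}$.

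Now delete $Y_1$. A triangle that appears or disappears has a circumdisc that avoids $Y_2,\dots,Y_m$ and has $Y_1$ in its closure. If the triangle contributes to $L_\varphi$, this disc lies in $W$. So $R_T\le\rho$, and $T$ lies within distance $2\rho$ of $Y_1$. The triangles of each of the two kinds have disjoint interiors, so $L_\varphi$ changes by at most $8\pi C_0\rho^{2j}$. The Efron–Stein inequality (Steele, 1986) gives $\mathbf{Var}\,L_\varphi\le Cm\,\mathbf E\rho^{4j}\le Cm^{1-2j}$.

For (2), sum over the $\binom m3$ triples and use the change of variables $dy_1\,dy_2\,dy_3=2|T_\theta|R^3\,d\theta\,dR\,dz$ (Miles, 1970). For (3), use $G\ge cR^2$, $G=\pi g(z)R^2+O(R^4)$ and $|(1-G)^k-e^{-kG}|\le kG^2e^{-(k-1)G}$. $\blacksquare$

The numerical constants come from a classical triple integral (see Bernstein and Reznikov, 2004). Let $\theta$ be uniform, let $l_1,l_2,l_3$ be the sides of $T_\theta$, and write $x!=\Gamma(x+1)$. Then, for $a_1,a_2,a_3\ge0$,
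$$\mathbf E\prod_il_i^{2a_i}=\frac{(a_1+a_2+a_3)!\,\prod_i(2a_i)!}{\prod_ia_i!\,\prod_{i<j}(a_i+a_j)!}.$$
Since $|T_\theta|=l_1l_2l_3/4$ and $\operatorname{tr}\Sigma_{T_\theta}=\sum l_i^2/36$, we obtain
$$\mathbf E|T_\theta|^3=\frac{35}{32\pi},\qquad\mathbf E|T_\theta|^4=\frac{45}{128},\qquad\mathbf E\big[|T_\theta|^3\operatorname{tr}\Sigma_{T_\theta}\big]=\frac{385}{1536\pi}.\tag{4}$$

**Lemma 4.5.** *We have $\max_Tp_T=O_P(m^{-1}\log m)$. For each integer $k\ge2$, in probability,*
$$m^{k-1}\sum_Tp_T^k\to c_k\int_Wf^kg^{1-k},\qquad m^{k-1}\sum_Tp_T^k\ell_T\to0.$$
*Here $c_k=\frac43(k+1)!\,\pi^{1-k}\,\mathbf E|T_\theta|^{k+1}$, so that $c_2=35/(4\pi^2)$ and $c_3=45/(4\pi^2)$.*

**Proof:** Triangles form a Vapnik–Chervonenkis class. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability tending to one every open triangle of $g$-probability at least $Cm^{-1}\log m$ meets $\mathcal Y$. Since $f/g$ is bounded, the first claim follows.

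Take $\delta=m^{-1/3}$, $Q=\{z\in W:\operatorname{dist}(z,\partial W)\ge\delta\}$ and $\varphi(T)=p_T^k$. In (2), we have $\varphi=(f(z)R^2|T_\theta|)^k(1+O(\delta))$ and $\prod g=g(z)^3(1+O(\delta))$. Use (3) and
$$\int_0^\infty R^{2k+3}e^{-aR^2}dR=\frac{(k+1)!}{2a^{k+2}}.$$
This gives $m^{k-1}\mathbf EL_\varphi\to c_k\int f^kg^{1-k}$. Lemma 4.4(b), with $j=k$, gives convergence in probability.

With probability tending to one, $W$ contains no empty disc of radius $\delta$. On this event, any triangle with a point at distance at least $2\delta$ from $\partial W$ has $R_T<\delta$ and $z_T\in Q$. The triangles omitted from $L_\varphi$ thus have total area $O(\delta)$. They contribute $O_P(\delta(m^{-1}\log m)^{k-1})=o_P(m^{1-k})$ to both sums. The remaining triangles have $\ell_T\le2\delta$, which proves the last claim. $\blacksquare$

The bias of $S$ is governed by $\beta=\sum_Tb(T)$, because $\mathbf E[S\mid\mathcal Y]=(n)_2\beta$.

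**Lemma 4.6.** *(a) $\mathbf E|\beta|=O(m^{-2})$.*

*(b) Let $f$ be constant near $\partial W$, and put $\gamma=385/(96\pi^3)$. There is a function $\beta^\circ$ of $\mathcal Y$, whose definition does not involve $g$, such that*
$$P(\beta\ne\beta^\circ)\le Ce^{-cm},\qquad\mathbf{Var}\,\beta^\circ\le Cm^{-5},\qquad\mathbf E\beta^\circ=\gamma J(f,g)m^{-2}+O(m^{-3}).$$
*The constants depend on $g$ only through a lower bound for $g$ and an upper bound for its $C^4$ norm.*

**Proof:** (a) Long triangles occur along the boundary, so we bound $\mathbf E\sum|T|^2\ell_T^2$ directly. Consider a triangle $T=y_1y_2y_3$ whose longest side $y_1y_2$ has length $\ell$ and midpoint $x$. Let $\eta=\operatorname{dist}(x,\partial W)$ and $\sigma=\min(\eta,\ell/2)$.

The circumdisc contains one of the two half-discs with diameter $y_1y_2$. By convexity, the part of this half-disc in $W$ contains a triangle with base $y_1y_2$ and height $\sigma$. The circumdisc also contains $T$. So it is empty with probability at most $\exp(-cm|T|-cm\ell\sigma)$.

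The point $y_3$ projects onto the segment $y_1y_2$. Therefore $\int|T|^2e^{-cm|T|}dy_3\le Cm^{-3}$, which cancels the number of triples.

Write $dy_1\,dy_2=\ell\,d\ell\,d\phi\,dx$, where $\phi$ is the direction of $y_1y_2$. The window lies on one side of a line at distance $\eta$ from $x$. Hence $\phi$ is confined to a set of measure at most $C\min(1,\eta/\ell)$. The level sets of $\eta$ are convex curves no longer than $\partial W$. With $d=\operatorname{diam}W$, we conclude that
$$\mathbf E\sum_T|T|^2\ell_T^2\le C\int_0^d\!\!\int_0^d\ell^3\min(1,\eta/\ell)\,e^{-cm\ell\sigma}\,d\eta\,d\ell\le C\int_0^d\left(\ell^3e^{-cm\ell^2/2}+\frac{\ell^2}{(m\ell)^2}\right)d\ell=O(m^{-2}).$$
Lemma 3.1 now gives (a).

(b) Choose $\delta>0$ so that the support of $\nabla f$ is at distance at least $3\delta$ from $\partial W$. Let $Q$ be the closed $\delta$-neighborhood of this support, and put $\beta^\circ=L_b$.

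A triangle with $b(T)\ne0$ meets the support of $\nabla f$. If $R_T\le\delta$, it is counted in $\beta^\circ$. Otherwise, $W$ contains an empty disc of radius $\delta$. The first two assertions therefore follow from Lemma 4.4 with $j=3$.

For $z\in Q$ and $|R|\le\delta$, define
$$\Psi(z,R)=\int|T_\theta|^3\,\mathbf E\Big[\chi\,f\big(z+R\textstyle\sum_iU_ie_{\theta_i}\big)f\big(z+R\sum_iU_i'e_{\theta_i}\big)\Big]\displaystyle\prod_ig(z+Re_{\theta_i})\,d\theta .$$
The $\theta$-integral in (2) equals $R^7\Psi(z,R)(1-G)^{m-3}$. The function $\Psi$ is $C^4$ in $R$, with uniformly bounded derivatives. It is even in $R$, as is seen by adding $\pi$ to each $\theta_i$, so its Taylor expansion has no cubic term. By Lemma 3.1 and rotation invariance,
$$\Psi(z,R)=R^2g(z)^3\operatorname{tr}M(z)\,\frac{(2\pi)^3}2\,\mathbf E\big[|T_\theta|^3\operatorname{tr}\Sigma_{T_\theta}\big]+O(R^4).$$

Insert this and (3) into (2). The errors are bounded by $Cm^3\int_0^\infty(R^{11}+mR^{13})e^{-cmR^2}dR=O(m^{-3})$. Since $\int_0^\infty R^9e^{-aR^2}dR=12/a^5$ and $M$ vanishes outside $Q$,
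$$\mathbf E\beta^\circ=\frac{16}{\pi^2m^2}\,\mathbf E\big[|T_\theta|^3\operatorname{tr}\Sigma_{T_\theta}\big]\int_W\frac{\operatorname{tr}M}{g^2}+O(m^{-3}).$$
The integral is $J(f,g)$, and (4) gives the value of $\gamma$. $\blacksquare$

### 4.3 Asymptotic Normality and the Thresholds

**Lemma 4.7.** *Let $D=\sqrt n\,m\,\beta\big/\big(\nu c_3\int f^3g^{-2}\big)^{1/2}$, and let $\Phi$ be the standard normal distribution function. For every real $t$,*
$$P(Z\le t)-\mathbf E\,\Phi(t-D)\to0 .$$

**Proof:** Condition on $\mathcal Y$. Then $S=\sum_{i<j}H(X_i,X_j)$, where $H=h-2\mu$ for two points in a common triangle and $H=0$ otherwise. Put $H_1(x)=\int H(x,y)f(y)\,dy$, whose mean is $2\beta$. Hoeffding's decomposition reads
$$S=(n)_2\beta+(n-1)\sum_i\big(H_1(X_i)-2\beta\big)+S_2 .\tag{5}$$
Here $\mathbf E[S_2^2\mid\mathcal Y]\le2n^2\sum p_T^2=O_P(n^2/m)$, which is $o_P(n^3/m^2)$.

Let $\bar h(x)=\mathbf Eh(x,U)$, so that $\mathbf{Var}\,\bar h(U)=\nu$. On $T$ we have $f/p_T=(1+O(\ell_T))/|T|$. Hence, reading $\bar h$ in barycentric coordinates,
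$$H_1=p_T\big(\bar h-2\mu+O(\ell_T)\big)\quad\text{on }T.$$
Lemmas 4.5 and 4.6(a) give
$$\mathbf{Var}[H_1(X_1)\mid\mathcal Y]=\sum_Tp_T^3(\nu+O(\ell_T))-4\beta^2=(\nu+o_P(1))\sum_Tp_T^3 .$$
This variance has exact order $m^{-2}$, while $|H_1|\le2\max p_T=O_P(m^{-1}\log m)$. The conditional Berry–Esseen error for the sum in (5) is thus $O_P(n^{-1/2}\log m)=o_P(1)$.

For $k=2,3$, the count $\sum(n_T)_k$ has conditional mean $(n)_k\sum p_T^k$. Considering overlapping $k$-tuples bounds its conditional variance by $C\sum_{j=k}^{2k-1}n^j\sum_Tp_T^j$. Lemma 4.5 then gives
$$\sum_T(n_T)_k=(1+o_P(1))\,n^k\sum_Tp_T^k.\tag{6}$$
In particular, $V=(1+o_P(1))\,\nu n^3\sum p_T^3$.

It follows that $Z=(1+o_P(1))(\xi+D'+o_P(1))$. Here $D'=(1+o_P(1))D$ is a function of $\mathcal Y$, and the conditional law of $\xi$ converges in probability to $\mathcal N(0,1)$. The claim follows because $\sup_x|\Phi(t'-ax)-\Phi(t-x)|\to0$ as $t'\to t$ and $a\to1$. $\blacksquare$

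**Proof of Theorem 4.1:** Lemma 4.6(a) gives $D=O_P(\sqrt n/m)$, which proves (i). Lemma 4.6(b) gives $m^2\beta\to\gamma J(f,g)$ in probability. Together with $\gamma/\sqrt{c_3}=\kappa$ and (1), this proves (ii).

For (iii), the function $x\mapsto P(|\mathcal N(x,1)|>\Phi^{-1}(1-\alpha/2))$ equals $\alpha$ at $0$ and increases strictly with $|x|$. By Lemma 4.7, there are two possibilities. If $D\to0$ in probability, then $Z\overset{\mathcal L}\to\mathcal N(0,1)$. If not, then $\limsup P(\text{reject})>\alpha$. It remains to decide when $D\to0$.

If $K\ne0$, then $m^2\beta\to\gamma KI(f)\neq0$. So $D\to0$ exactly when $n=o(m^2)$.

Now let $K=0$, so that $A=-B\ne0$. By (1) and Lemma 4.6(b), $\beta=O_P(m^{-5/2})$. Thus $n=o(m^3)$ is sufficient. Necessity will follow from
$$\liminf_mP\big(|m^{5/2}\beta^\circ|\ge1\big)>0.\tag{7}$$

We prove (7) by a change of measure, in the manner of Le Cam's contiguity arguments. Fix $t>0$ and put
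$$\zeta=t\Big(\log f-\int f\log f\Big),\qquad g_m=f\,(1+m^{-1/2}\zeta).$$
For large $m$, $g_m$ is a density whose lower bound and $C^4$ bound can be chosen independently of $t$. Let $P_t$ be the law of $\mathcal Y$ when it is sampled from $g_m$. We keep $f$, and hence the function $\beta^\circ$, unchanged.

Since $K=0$, we have $J(f,g_m)=A\int(1+m^{-1/2}\zeta)^{-2}\Delta\log f$. Also $\int\Delta\log f=0$. Lemma 4.6(b) therefore yields
$$m^{5/2}\,\mathbf E_t\beta^\circ\to-2\gamma A\int\zeta\,\Delta\log f=2\gamma A\,t\,I(f),\qquad\limsup_m\mathbf{Var}_t(m^{5/2}\beta^\circ)\le C_1,$$
where $C_1$ does not depend on $t$.

Choose $t$ with $2\gamma|A|tI(f)>1+\sqrt{2C_1+1}$. By Chebyshev's inequality, the event $E_m$ in (7) has $P_t(E_m)\ge1/2$ for large $m$. The Cauchy–Schwarz inequality gives
$$\frac14\le P(E_m)\,\mathbf E\Big[\Big(\frac{dP_t}{dP}\Big)^2\Big]=P(E_m)\Big(1+\frac1m\int\zeta^2f\Big)^m\le P(E_m)\exp\Big(\int\zeta^2f\Big).$$
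This proves (7). $\blacksquare$

**Proof of Proposition 4.3:** By (5) and Lemma 4.6(a), $S=o_P(n^2/m)$. The convex hull of $\mathcal Y$ exhausts $W$, so $n'/n\to1$ in probability. By (6) and Lemma 4.5, $m|\mathcal A|/(n')_2\to\mu c_2$.

Applying Lemma 4.5 with the uniform density in the role of $f$ gives
$$m\sum w_T^2\to c_2|W|^{-2}\int_W\frac1g,\qquad0<\widetilde\nu=O_P(m^{-2}).$$
For non-uniform $g$, the Cauchy–Schwarz inequality gives $\int1/g>|W|^2$. Also $\mu>0$, since $\nu>0$. Hence $\widetilde R\to-\infty$. $\blacksquare$

**Remark 4.8.** The gain at $K=0$ requires a shared density. Suppose that $g$ is uniform and that $f$ is non-uniform and constant near $\partial W$. Then $K=0$ gives $J(f,g)=2B|W|^2\int|\nabla f|^2$, which is positive at both exceptional parameters. So the condition in Theorem 4.1(i) cannot be weakened for any member of the two families. $\square$

## 5 Alternative Patterns: Segregation and Association

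Let $\psi_n$ be uniformly bounded, non-negative, permutation invariant functions on $T_e$ such that
$$\mathbf E\psi_n(U)=1,\qquad\mathbf E|\psi_n(U)-1|=O(n^{-1/2}).$$
Given $\mathcal Y$, let the $X_i$ be iid with density proportional to $f\psi_n$. Here $\psi_n$ is read in the barycentric coordinates of each triangle, and is set to $1$ outside the convex hull. Put $\mu_n=\mathbf E[\mathbf I\{U'\in N(U)\}\psi_n(U)\psi_n(U')]$.

**Theorem 5.1.** *Let $N$ be admissible, $f=g$, and $\sqrt n(\mu_n-\mu)\to\vartheta$. Assume either that $n=o(m^2)$, or that $K=0$, $f$ is constant near $\partial W$ and $n=o(m^3)$. Then*
$$Z\overset{\mathcal L}\longrightarrow\mathcal N\left(\frac{7\sqrt5}{6\pi}\,\frac{\vartheta}{\sqrt\nu},\,1\right).$$

**Proof:** The normalizing constant of the new density is $1+O(n^{-1/2})$, and the cell probabilities are $p_T(1+O(n^{-1/2}))$. In the proof of Lemma 4.7, each error $O(\ell_T)$ becomes $O(\ell_T+n^{-1/2})$.

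Next, $\mathbf E[\chi(\psi_n(U)\psi_n(U')-1)]=\mu_n-\mu$, and $|T|^2f(x)f(y)=p_T^2(1+O(\ell_T))$ for $x,y\in T$. Hence $\beta$ is replaced by
$$\big(1+O(n^{-1/2})\big)\Big[\beta+\sum_Tp_T^2\big(\mu_n-\mu+O(n^{-1/2}\ell_T)\big)\Big].$$
This is $o_P(m^{-1})$, so the proof of Lemma 4.7 goes through. Under either assumption, $\sqrt n\,m\beta\to0$ in probability. By Lemma 4.5, the new $D$ converges to $\vartheta c_2/\sqrt{\nu c_3}$. Finally, $c_2/\sqrt{c_3}=7\sqrt5/(6\pi)$. $\blacksquare$

The alternatives $H^S_\varepsilon$ and $H^A_\varepsilon$ of Ceyhan (2010), with $\varepsilon^2=t/\sqrt n$, are of this form. For them, the squared limiting mean is $245t^2/(144\pi^2)$ times the one triangle Pitman asymptotic efficiency (PAE). Neither $f$ nor the choice of PCD affects this factor, so the one triangle ranking carries over. The formulas in Section 7 of that paper give:

| | PAE, segregation | PAE, association |
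|---|---|---|
| central similarity, $\tau=1$ | $\approx137$ | $\approx8777$ |
| proportional-edge, $r=25/11$ | $\approx332$ | $\approx478$ |

## 6 Discussion

Conditioning on the cell counts gives the PCD tests a null limit that is free of the unknown densities when $n=o(m^2)$. For a shared non-uniform density that is constant near the boundary, each family has exactly one member that remains valid throughout $n=o(m^3)$. Of these two, the proportional-edge PCD with $r=25/11$ is more efficient against the segregation alternatives above. The central similarity PCD with $\tau=1$, which is the original unparametrized map, is more efficient against association.

The second order effect can be small in moderate samples. At $\tau=7$, which Ceyhan (2010) recommends against segregation, the mean in Theorem 4.1(ii) for $f=g$ is about $-0.01\,\lambda I(f)$. In such cases the conditioning matters much more than the choice of parameter.

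All our results are asymptotic in $m$. We have not run simulations, and we draw no conclusion about the swamp tree data, where $m=8$. The sharp thresholds use constancy near $\partial W$. Without it, (1) acquires a boundary flux term, and our bound for the long triangles along the convex hull has the same order as the leading bias. We leave open an edge correction that preserves the $m^3$ range, the limit law when $n$ is of order $m^3$, and the extension to higher dimensions.

## APPENDIX

In both families, $N(U)$ is a homothetic copy of $T_e$. Let $s$ be its ratio, and let $v$ be its centroid minus $(\frac13,\frac13,\frac13)$. Given $U$, the event $U'\in N(U)$ has probability $s^2$. On that event, $u'$ has mean $v$ and $\mathbf E|u'-v|^2=s^2/6$. Since $K=3\mathbf E[\chi|u+u'|^2]$ and $\mathbf E|u+u'|^2=1/3$,
$$K=\mathbf E\Big[s^2\Big(3|u+v|^2+\frac{s^2}2-1\Big)\Big],\qquad B=6\,\mathbf E[s^2\,u\cdot v].\tag{8}$$
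Put $a=(\frac23,-\frac13,-\frac13)$ and $e=(\frac16,\frac16,-\frac13)$. Then $|a|^2=2/3$ and $|e|^2=a\cdot e=1/6$.

### Appendix 1: Derivation of $K_{CS}(\tau)$

Let $\tau\le1$ and $t=3\min_iU_i$. Then $v=u$ and $s=\tau t$. The variable $t$ has density $2(1-t)$, and $\mathbf E[|u|^2\mid t]=(1-t)^2/3$. Therefore $\mathbf Et^2=1/6$, $\mathbf Et^4=1/15$ and $\mathbf E[t^2|u|^2]=1/90$. By (8),
$$K=\frac{12\tau^2}{90}+\frac{\tau^4}{30}-\frac{\tau^2}6=-\frac{\tau^2(1-\tau^2)}{30},\qquad B=\frac{\tau^2}{15}.$$

Let $\tau>1$. By symmetry, we may restrict to $U_1\ge U_2\ge U_3$. In centered coordinates, this is the triangle with vertices $0,a,e$. We have $s=1-\sum_i(U_i-\tau U_3)_+$, and $v$ is the vector $((U_i-\tau U_3)_+)_i$ with its coordinate average subtracted. Put
$$p=\frac{\tau-1}{\tau+2},\qquad q=\frac{2(\tau-1)}{2\tau+1}=\frac{2p}{1+p},\qquad\Omega=4p^2+pq+q^2.$$

The lines $U_1=\tau U_3$ and $U_2=\tau U_3$ cut the domain into three triangles, and $s$ and $v$ are affine on each. At $0$, $pa$ and $qe$, we have $s=1$ and $v=0$. At $a$ and $e$, we have $s=0$ and $v=u$. The barycentric coordinates $\lambda_i$ of a uniform point in a triangle satisfy $\mathbf E\prod\lambda_i^{k_i}=2\prod k_i!/(2+\sum k_i)!$. This gives the following table.

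| Vertices | Probability | Conditional mean of $s^2(3\lvert u+v\rvert^2+s^2/2-1)$ |
|---|---|---|
| $0,\ pa,\ qe$ | $pq$ | $\Omega/12-1/2$ |
| $pa,\ qe,\ a$ | $(1-p)q$ | $\Omega/18+(4p+q-1)/15$ |
| $qe,\ a,\ e$ | $1-q$ | $q(q+2)/30$ |

Summing,
$$K=\frac q{180}\big(20p^3+5p^2q+5pq^2-8p^2-2pq+4q^2-30p+6q\big)=-\frac{p^2(1-p)(10p^3+31p^2+31p+9)}{45(1+p)^3}.$$
Substituting for $p$ gives the stated formula, which is negative for $\tau>1$. $\blacksquare$

### Appendix 2: Derivation of $K_{PE}(r)$

By symmetry, assume that $U_1$ is the largest coordinate. Put $t=1-U_1$, $\eta=U_2-U_3$ and $l(t)=\min(t,2-3t)$. The pair $(t,\eta)$ is uniform on $\{0\le t\le2/3,\ |\eta|\le l(t)\}$. So $t$ has density $6l(t)$, and $\mathbf E[\eta^2\mid t]=l(t)^2/3$. Moreover,
$$s=\min(1,rt),\qquad u=(1-\tfrac32t)\,a+\eta\,(0,\tfrac12,-\tfrac12),\qquad v=(1-s)\,a.$$
By (8), $B=4\,\mathbf E[s^2(1-s)(1-\frac32t)]>0$ and
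$$K=\int_0^{2/3}6\,l(t)\,F(t,\min(1,rt))\,dt,\qquad F(t,s)=c(t)s^2+(6t-8)s^3+\tfrac52s^4.$$
Here $c(t)=7-12t+5t^2$ for $t\le1/2$, and $c(t)=9(1-t)^2$ for $t\ge1/2$.

For $r\le3/2$, we have $s=rt$ throughout. Integrating the two polynomial pieces gives
$$K=\frac{16326r^2-15828r^3+3905r^4}{38880}.$$
This is positive, since $15828^2<4\cdot3905\cdot16326$.

For $r\ge3/2$, note that $\int_0^{2/3}6l(t)F(t,1)\,dt=3\mathbf E|u|^2-\frac12=0$. Therefore
$$K=\int_0^{1/r}6\,l(t)\,[F(t,rt)-F(t,1)]\,dt .$$
If $r\ge2$, only the piece $t\le1/2$ enters, and
$$K=\frac6{r^2}\Big(-\frac{11}{60}+\frac3{5r}-\frac5{12r^2}\Big)=\frac{(r-1)(25-11r)}{10r^4}.$$
If $3/2\le r\le2$, splitting the integral at $t=1/2$ gives
$$K=-\frac{r^4}{32}+\frac{9r^3}{40}-\frac{47r^2}{80}+6-\frac{24}r+\frac{447}{10r^2}-\frac{198}{5r^3}+\frac{27}{2r^4}.$$
This is the middle expression in Theorem 3.2. On this interval,
$$16(r-1)(25-11r)\ge48,\qquad(2-r)^4(5r^4+4r^3+6r^2+112r-160)\le\frac{200}{16},$$
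so $K>0$. Hence $K_{PE}(r)$ has the sign of $25/11-r$ for all $r\ge1$. $\blacksquare$
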